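# Joint detection of changes in expectation and variance: the price of varying higher moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $T$ independent observations with piecewise constant expectation and variance. We ask how much power is lost if false alarms must be controlled at every sample size while the rest of the distribution varies. Power is evaluated on sections of length at least $\log^2T$, for data with bounded parameters and nondegenerate, uniformly integrable fourth moments.

If the variation is arbitrary, subject to a fixed known kurtosis bound, we attain the first-order Gaussian detection boundary for any number of change points. Under a known bound on a standardized moment of order $q>2$, we determine when a small change on a Gaussian segment of length at most $T^{1-\theta}$ is detectable, except on the Gaussian boundary itself. For $q<4$ a second obstruction appears. A drop in variance can then be polynomially harder to detect than a rise, and two undetectable changes, one in each parameter, can be detectable together.

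If the variation is periodic with unknown period, no moment bound is needed. Nothing is lost for such a segment as long as the period is at most $(1/2-\vartheta)T$. Once periods slightly above $T/2$ are allowed, no test has worst-case power above its level.

## 1 Introduction

Change point analysis often concerns the level and the volatility of a sequence, while changes in skewness or tail weight should not raise an alarm. Messer (2019) built this requirement into a model. Expectation and variance are piecewise constant, four moments exist, and the distribution may otherwise vary periodically. He derived the limit of a bivariate moving sum (MOSUM) process for a fixed period and for windows proportional to the sample size. This leaves open whether periodicity is needed, why four moments should be the right number, and what the insensitivity to higher moments costs.

Sharp detection boundaries are known for Gaussian data, see Dümbgen and Spokoiny (2001), Arias-Castro et al. (2005) and, for many change points, Jang and Walther (2024). For multiscale confidence statements we mention Frick et al. (2014), Pein et al. (2017) and Fryzlewicz (2024). Rates for changes in expectation are given by Verzelen et al. (2023), and under heavy tails by Cho and Kirch (2022) and Li et al. (2023). Moen (2024) and Luo et al. (2026) treat variances and general moments under light tails. Heinrichs and Mies (2026) obtain asymptotically pivotal tests under nonstationarity.

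The closest work is Jang and Walther (2024), whose sharp constants concern Gaussian noise, and Arias-Castro et al. (2018), who show that permutation calibration of a scan is free to first order under an i.i.d. null hypothesis. The distribution-free guarantees in these papers, as in Hore and Ramdas (2026), rest on exchangeability. This fails when higher moments vary.

We give three results. All error guarantees hold at every sample size. All power statements concern the regular arrays of Definition 3.2 and sections of length at least $\log^2T$.

1. *Arbitrary variation with bounded kurtosis.* Given a fixed kurtosis bound, any number of changes in either parameter can be found under the first-order Gaussian condition of Jang and Walther (Theorem 6.3).

2. *Arbitrary variation with a bounded moment of order $q>2$.* Let a Gaussian segment of length $d\le T^{1-\theta}$ differ from a standard normal background by small amounts $a$ in expectation and $b$ in variance. For a fixed, sufficiently large moment bound, and apart from the critical case, it is detectable if and only if
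$$\lim\frac{d(a^2+b^2/2)}{2\log(T/d)}>1\qquad\text{and}\qquad da^2+n_-|b|^{q/(q-2)}\to\infty .$$
Here $n_-=d$ if the variance drops, and $n_-=T$ otherwise (Theorem 5.3). For general configurations, the analogue of the second condition is necessary at Gaussian data, and it suffices up to a logarithmic factor above the Gaussian boundary (Theorem 6.1).

3. *Periodic variation with unknown period.* For the same segment, the second condition disappears if the period is at most $(1/2-\vartheta)T$, and no moment bound is needed. If periods up to $(T+d)/2$ are allowed, uniform detection is impossible (Theorem 7.1).

Section 2 explains the ideas, Section 3 gives the model and Section 4 the MOSUM statistics. We treat the test in Section 5, change point detection in Section 6 and periodic variation in Section 7. All proofs are in the Appendix.

## 2 The idea of screening and certification

Part of a variance can be carried by outliers so rare that none is observed. This is the phenomenon of Bahadur and Savage (1956), and it is one-sided in the sense of Donoho (1988): unseen outliers can only add variance. Under a bound on the $q$-th moment, hiding a share $t$ of the variance requires outliers of probability of order $t^{q/(q-2)}$. The same calculation governs mean estimation with few moments (Devroye et al., 2016).

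A sequence with constant variance can therefore imitate a variance change, by hiding variance wherever the data look quiet. To imitate a short drop, it must do so on $d$ observations. To imitate a short rise, it must do so on the other $T-d$. A change in expectation cannot be imitated cheaply, because outliers of probability $\pi$ move the expectation by at most about $\sqrt\pi$ standard deviations.

So there are two tasks. *Screening* finds the suspicious place and pays the logarithmic price of the search. *Certification* excludes hidden outliers at that place. It involves little or no search, so a small held-out part of the data suffices, as in the data splitting of Cox (1975). One parameter may reveal the place while the other certifies the change.

## 3 The model

Intervals are sets of consecutive integers in $(0,T]$, and $L:=\log T$. Limits refer to $T\to\infty$. The level $\alpha\in(0,1)$ and the order $q>2$ are fixed. The bound $\kappa\ge1$ is known and may depend on $T$. We set
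$$s:=q/(q-2),\qquad K:=\kappa^{2/(q-2)},\qquad m_q:=\mathbb E|N(0,1)|^q .$$

**Definition 3.1.** The model $\mathcal M(q,\kappa)$ consists of all independent $X_1,\dots,X_T$ with expectations $\mu_i$ and variances $\sigma_i^2\in(0,\infty)$ that satisfy $\mathbb E|X_i-\mu_i|^q\le\kappa\sigma_i^q$. The set of change points is $C:=\{c:(\mu_c,\sigma_c)\ne(\mu_{c+1},\sigma_{c+1})\}$.

An interval is *homogeneous* if $(\mu_i,\sigma_i)$ is constant on it. A method that reports intervals is *honest* if, for every member of $\mathcal M(q,\kappa)$, the probability of reporting any homogeneous interval is at most $\alpha$. Rejecting whenever something is reported then gives a level-$\alpha$ test of $\mathcal H_0:C=\emptyset$.

**Definition 3.2.** A triangular array of independent variables is *regular* if, uniformly in $i$ and $T$,

- $|\mu_i|$, $\sigma_i$ and $1/\sigma_i$ are bounded,
- the $X_i^4$ are uniformly integrable,
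- the covariance matrix of $(X_i,X_i^2)$ has eigenvalues bounded away from zero.

For example, take finitely many laws with four moments and at least three support points. Arrange them in any order, and shift and scale them within compact ranges. Regularity is never used for error control.

**Effects.** A *site* consists of two adjacent homogeneous intervals $I_1,I_2$ with a change point between them, labelled so that
$$L^2\le h:=|I_1|\le|I_2|=:\ell .$$
They need not be whole sections. The site is *found* if a reported interval lies in $I_1\cup I_2$.

Let $a$, $b$ and $\delta$ be the differences, $I_1$ minus $I_2$, of the expectation, the variance and the vector $\mathbb E(X_i,X_i^2)^{\mathsf T}$. Let $\Sigma_j$ be the covariance matrix of $(X_i,X_i^2)$, averaged over $I_j$. Let $\ell_-$ be the length of the interval with the smaller variance (either one if $b=0$). We define
$$\mathcal E:=\delta^{\mathsf T}\Big(\frac{\Sigma_1}{h}+\frac{\Sigma_2}{\ell}\Big)^{-1}\delta,\qquad
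\Lambda:=\min\Big\{ha^2,\frac{\ell}{K}\Big\}+\min\Big\{hb^2,\frac{\ell_-|b|^s}{K}\Big\}.\tag{1}$$

For $h=\ell$ and small changes, $\mathcal E$ is to first order the squared Mahalanobis length of the centre of Messer's bivariate statistic. It governs screening, while $\Lambda$ governs certification. For finding $N\le T$ sites simultaneously, the Gaussian condition is
$$\sqrt{\mathcal E}\ \ge\ \sqrt{2\log(T/h)}+\sqrt{2\log N}+\varepsilon\sqrt L\qquad\text{for a fixed }\varepsilon>0.\tag{2}$$

## 4 The moving sum processes

**Windows.** We use a sparse grid in the manner of Rivera and Walther (2013). For a resolution $m\ge2$, a *mesh* is a number $\Delta=m2^j$, $j\ge0$, with $L^2/m\le\Delta\le T$. The *span* of two intervals is the smallest interval containing both.

Let $\mathcal P_m$ be the set of pairs $(A,B)$ of disjoint nonempty intervals with $|A|\le|B|$ such that, for some mesh $\Delta$, all endpoints lie in $\Delta\mathbb Z$ and the span has length at most $m\Delta$. Given the mesh and the left end of the span, there are at most $m^4$ pairs. With $n_m:=m^5\log_2T$ it follows that
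$$\sum_{(A,B)\in\mathcal P_m}|A|/T\le n_m,\qquad\text{and each index lies in at most }n_m\text{ spans.}\tag{3}$$

**Statistics.** Let $g_1,g_2,\dots$ enumerate the nonzero polynomials of degree at most two with rational coefficients. At resolution $m$ we use $g\in\{g_1,\dots,g_m\}$, each with error budget $\alpha_m:=\alpha/(m2^m)$. These budgets sum to $\alpha/2$.

For a pair $(A,B)$ put $\omega:=\sqrt{L/|A|}$, and let $w$ be the function $\omega g$ clipped to $[-1/2,1/2]$. Put $t_i:=1$ on $A$ and $t_i:=-|A|/|B|$ on $B$. We define
$$G:=\sum\log\big(1+t_iw(X_i)\big),\qquad S:=G-\log\frac{T}{|A|},\qquad D:=\omega\sum t_i\,\mathbb Eg(X_i).\tag{4}$$
The sums run over $i\in(A\cup B)\setminus m\mathbb Z$, so every $m$-th observation is held out. We call $S$ the score and $D$ the drift. The drift vanishes if the span is homogeneous. The product $e^G$ has the form used in two-sample testing by betting (Turner et al., 2024; Ramdas, 2026).

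**Proposition 4.1.** *Let the array be regular.*

*(a) Fix $m$, $g$ and $\eta>0$. With probability tending to one, $S\le D+\eta L$ for all pairs in $\mathcal P_m$.*

*(b) Let a sequence of sites satisfy (2). Every subsequence has a further subsequence, a polynomial $g$ in the list and an $\eta>0$ with the following property. For each sufficiently large fixed $m$ there are eventually pairs $(A,B)\in\mathcal P_m$ such that $A\subset I_1$, $B\subset I_2$, $|A|\ge h/2$, the window $B$ begins within $h/2$ of the change point, and*
$$D\ge\eta L,\qquad \mathbb P(S\le\eta D)=o(1/N).$$

## 5 The statistical test

**Confidence sets.** We use exponential bounds in the spirit of Catoni (2012). Consider the $k$ held-out observations $X_i$, $i\in A\cap m\mathbb Z$, of an interval $A$. For $x\ge1$ and a candidate $(\mu,\sigma)$ put
$$\lambda:=\sqrt{x/k},\qquad \lambda_*:=\min\{\lambda,\tfrac12(\lambda^2/\kappa)^{2/q}\},\qquad Y_i:=(X_i-\mu)/\sigma,$$
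and
$$E_\pm:=\prod\big(1\pm\lambda Y_i+\lambda^2(Y_i^2-1)\big),\qquad E_1:=\prod\big(1+\lambda(Y_i^2-1)\big),$$
$$E_2:=e^{k\lambda_*-x}\prod\max\{1-\lambda_*Y_i^2,\tfrac12\}.$$
Let $\mathscr C_x(A)$ be the set of $(\mu,\sigma)$ for which all four quantities are at most $e^x$. If $k<4x$, let it be all of $\mathbb R\times(0,\infty)$.

**Lemma 5.1.** *(a) In $\mathcal M(q,\kappa)$, the set $\mathscr C_x(A)$ of a homogeneous interval contains the true parameter with probability at least $1-4e^{-x}$.*

*(b) For every $\kappa_0\ge1$ there is a $c_0$ with the following property. Suppose the $k$ observations have mean $\hat\mu$, empirical variance $\hat\sigma^2>0$ and empirical kurtosis at most $\kappa_0$, and that $\lambda\le1/c_0$. Then every $(\mu,\sigma)\in\mathscr C_x(A)$ satisfies*
$$|\mu-\hat\mu|\le c_0\lambda\sigma,\qquad -c_0\lambda\le1-\hat\sigma^2/\sigma^2\le c_0\big(\lambda+(K\lambda^2)^{1/s}\big).$$

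**Algorithm 5.2.** For every $m\ge2$ and $g\in\{g_1,\dots,g_m\}$:

1. Rank the pairs in $\mathcal P_m$ by decreasing score, breaking ties in a fixed order.
2. For the pair $(A,B)$ of rank $r$ and each $j\ge1$, let $B_j$ be the interval of length $\lfloor T2^{-j}\rfloor$ that starts at the end of $B$ facing $A$ and extends away from $A$. Skip $j$ if $B_j$ is empty or leaves $(0,T]$.
3. With $x:=\log\big(8r(r+1)j(j+1)/\alpha_m\big)$, report the span of $A$ and $B_j$ if $\mathscr C_x(A)\cap\mathscr C_x(B_j)=\emptyset$.

**The detection boundary.** Consider the alternative
$$X_i\sim N(a,1+b)\ \text{ on an interval of length }d,\qquad X_i\sim N(0,1)\ \text{ elsewhere}.\tag{5}$$
We assume that $a,b\to0$, that $L^2\le d\le T^{1-\theta}$ for a fixed $\theta>0$, and that
$$\frac{d(a^2+b^2/2)}{2\log(T/d)}\to\varrho\in[0,\infty]\setminus\{1\}.$$
We call (5) *detectable* if for every $\alpha$ there are level-$\alpha$ tests whose power tends to one, uniformly in the position of the segment. Put $n_-:=d$ if $b<0$, and $n_-:=T$ otherwise.

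**Theorem 5.3.** *(a) Algorithm 5.2 is honest on $\mathcal M(q,\kappa)$ for every $T$.*

*(b) Let $\kappa\ge2m_q$, and test $\mathcal H_0$ within $\mathcal M(q,\kappa)$. The alternative (5) is detectable if and only if*
$$\varrho>1,\qquad T/K\to\infty\qquad\text{and}\qquad da^2+n_-|b|^s/K\to\infty .\tag{6}$$
*In that case Algorithm 5.2 detects it, without knowledge of $d$, $a$ or $b$.*

The first condition says that the effect lies outside the Gaussian ellipse. The last adds a needle along the variance axis, of width of order $d^{-1/2}$, which reaches further down than up. We note three consequences.

*Four moments are the critical number.* For fixed $\kappa$ and $q\ge4$, condition (6) reduces to $\varrho>1$. For $q=4$ this remains true for all effects precisely when $\kappa=o(\log T)$. For $q<4$ and polynomially long segments, variance drops are detectable only at a polynomially slower rate.

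*Drops and rises differ.* Let $q=3$, let $\kappa$ be fixed and let $d=T^{1/2}$. A rise in variance is detectable at the Gaussian boundary, which is of order $T^{-1/4}\sqrt{\log T}$. A drop requires $|b|\gg T^{-1/6}$.

*Joint detection changes what is possible.* In the same example let $a=d^{-1/2}\log\log T$ and $b=-d^{-2/5}$. Then $(a,0)$ violates the first condition of (6), and $(0,b)$ violates the last. Yet $(a,b)$ is detectable.

## 6 Change point detection

We now allow any configuration of change points, including others that are too weak to be found.

**Theorem 6.1.** *Consider a regular array and a sequence of sites.*

*(a) If (2) holds with $N=1$ and $\Lambda/\log(|C|L)\to\infty$, then Algorithm 5.2 finds the site with probability tending to one.*

*(b) Let the array be Gaussian, $\kappa\ge2m_q$ and $\Lambda=O(1)$. There is a constant $c$ such that, for large $T$, every honest method finds the site with probability at most $\alpha+\sqrt{1-e^{-c\Lambda}}$.*

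Since sites may be shorter than sections, this also describes precision. Take a small change in variance only, $q\le4$ and sufficiently long sections. Up to logarithmic factors, an honest interval must extend $K|b|^{-s}$ observations into the quiet side, while $b^{-2}$ suffice on the volatile side.

**Bounded kurtosis.** For $q=4$ and fixed $\kappa$, the condition on $\Lambda$ can be removed. We check once, for the whole sequence, that no window contains many outliers. If even one window had a large expected number of outliers, this check would almost certainly fail. Hence it needs no correction for multiplicity.

Put $\Gamma:=4\sqrt\kappa\,m^2\|g\|$, where $\|g\|$ is the sum of the absolute coefficients of $g$.

**Algorithm 6.2.** For every $m\ge2$ and $g\in\{g_1,\dots,g_m\}$, check that all $(A,B)\in\mathcal P_m$ satisfy:

1. At most $|A|/(32\kappa)$ indices $i\in A$ have $|X_i|>m$.
2. At most $L/(2m\Gamma)^2$ indices $i\in A\cup B$ have $|\omega g(X_i)|>1/2$.

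Skip $(m,g)$ if a check fails or if one of these allowances is smaller than $4\log(1/\alpha_m)$. Otherwise report the span of every pair with $S>L/m+\log(n_m/\alpha_m)$.

**Theorem 6.3.** *Algorithm 6.2 is honest on $\mathcal M(4,\kappa)$ for every $T$. Let $\kappa$ be fixed, and let a regular array have $N\le T$ sites that satisfy (2) with a common $\varepsilon$. Then, with probability tending to one, all of them are found.*

For Gaussian changes in expectation with known variance, (2) agrees with condition (12) of Jang and Walther (2024) up to the remainder $\varepsilon\sqrt L$. By Theorem 5.3, the constant in its first term cannot be lowered.

## 7 The test in case of periodic variation

We return to Messer's null hypothesis, but let the period be unknown and large. For an integer $\bar p$, let $\mathcal N(\bar p)$ contain all independent sequences with constant expectation and variance and finite fourth moments whose laws are $p$-periodic for some $p\le\bar p$. No bound on the moments is imposed.

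Fix $\vartheta\in(0,1/6]$ and let $\bar p\le(1/2-\vartheta)T$. Cover $(0,T]$ by the regions
$$R=\big(j\vartheta T/2,\ (j+2)\vartheta T/2\big]\cap(0,T],\qquad 0\le j<2/\vartheta .$$
For $p\le\bar p$, let $p'$ be the smallest multiple of $p$ with $p'\ge\vartheta T$. Then $p'\le(1/2-\vartheta)T$. Hence one of the shifts $i\mapsto i'=i\pm p'$ maps $R$ into $(0,T]\setminus R$, and we fix such a shift. Let $\mathbb P^*$ denote the conditional law, given the data, of exchanging $X_i$ and $X_{i'}$ with probability $1/2$, independently for $i\in R$.

For $m$ and $g$ as before, a mesh $\Delta$ and $H\in\{\Delta,2\Delta,\dots,m\Delta\}$, put
$$M:=\max_A\sum_{i\in A}\log\big(1+w(X_i)\big),\qquad \hat\pi_p:=\mathbb P^*(M^*\ge M).$$
The maximum is over intervals $A\subset R$ of length $H$ with endpoints in $\Delta\mathbb Z$. The function $w$ uses $\omega=\sqrt{L/H}$, and $M^*$ is computed from the exchanged data. Let $n_m'$ be the number of triples $(\Delta,H,R)$ for which such intervals exist. We reject if
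$$\max_{p\le\bar p}\hat\pi_p\le\alpha_m/n_m'\qquad\text{for some }(m,g,\Delta,H,R).$$

**Theorem 7.1.** *(a) Let $\bar p\le(1/2-\vartheta)T$. The test has level $\alpha$ on $\mathcal N(\bar p)$ for every $T$.*

*Consider a regular array whose expectation and variance take one value on a segment of length $d$, $L^2\le d=o(T)$, and another value elsewhere. If the site formed by the segment and its longer flank satisfies (2) with $N=1$, the power tends to one. Against $\mathcal N(\bar p)$, the alternative (5) is detectable if and only if $\varrho>1$.*

*(b) Let $\bar p\ge(T+d)/2$. Whatever $a$ and $b$ are, there is a position of the segment in (5) at which every level-$\alpha$ test of $\mathcal N(\bar p)$ has power at most $\alpha$.*

Thus slightly more than two cycles suffice for the Gaussian constant, although the null hypothesis then involves almost $T/2$ unknown distributions and an unknown period.

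## 8 Discussion

For a single segment, Messer's two assumptions turn out to be substitutes. With a fixed bound on the fourth moment, periodicity can be dropped at no first-order cost. With a period bounded away from half the sample size from below, no moment bound is needed. If only a lower moment is bounded, the cost depends on the type and direction of the change, and considering both parameters jointly enlarges the set of detectable effects.

The methods are designed to attain limits. Their constants are conservative, they are not affine equivariant, and we make no claim about their power in moderate samples. Power for data without four moments is not treated. The critical case $\varrho=1$ and the factor $\log(|C|L)$ in Theorem 6.1 remain open.

## Appendix

To prove a convergence, it suffices to prove it along a further subsequence of any given subsequence. We do so without comment.

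### ad Section 4

**Proof of Proposition 4.1.** Fix $g$. The variables $g(X_i)^2$ are uniformly integrable. As $\omega\to0$, uniformly in $i$ and $T$, we therefore have
$$\mathbb Ew(X_i)=\omega\mathbb Eg(X_i)+o(\omega^2),\quad \mathbb Ew(X_i)^2=\omega^2\mathbb Eg(X_i)^2+o(\omega^2),\quad \mathbb E|w(X_i)|^3=o(\omega^2).$$
For instance, the first error is at most $2\omega^2\mathbb E[g(X_i)^2;\,|\omega g(X_i)|>1/2]$. For fixed $\beta\in\mathbb R$ and $|t|\le1$, Taylor's formula and $1+y\le e^y$ give
$$\log\mathbb E(1+tw(X_i))^\beta\le\beta t\omega\,\mathbb Eg(X_i)+\tfrac12\beta(\beta-1)t^2\omega^2\,\mathbb Eg(X_i)^2+|t|\,o(\omega^2).\tag{7}$$
On $\mathcal P_m$ we have $\omega^2\le m/L\to0$ and $\omega^2\sum|t_i|\le2L$. So, uniformly on $\mathcal P_m$,
$$\log\mathbb Ee^{\beta G}\le\beta D+\tfrac12\beta(\beta-1)V+o(L),\qquad V:=\omega^2\sum t_i^2\,\mathbb Eg(X_i)^2=O(L).\tag{8}$$

(a) Take $\beta=1$. By Markov's inequality and (3), the probability of a violation is at most $n_mT^{-\eta+o(1)}$.

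(b) *The windows.* Put $\zeta:=2/\sqrt m$ and choose a mesh $\Delta\in(\zeta h/2,\zeta h]$. Let $A\subset I_1$ consist of $\lfloor h/\Delta\rfloor-1$ consecutive grid cells. Let $B$ be the largest grid interval within the $\min\{\ell,\lfloor h/\zeta\rfloor\}$ points of $I_2$ nearest to the change point. The span has length at most $2h/\zeta<m\Delta$. For large $m$, the pair thus belongs to $\mathcal P_m$ and has the stated geometry.

Put $\tau:=h/\ell$, and write $\mathbb E_j$ for expectations averaged over $I_j$. Then
$$D=(1+O(\zeta))\sqrt{hL}\,(\mathbb E_1g-\mathbb E_2g),\qquad V\le L\big(\mathbb E_1g^2+\tau\,\mathbb E_2g^2+O(\zeta)\big).\tag{9}$$
For the second bound, note that $B$ contributes only $O(\zeta L)$ if $\ell>h/\zeta$. Regularity gives $\mathcal E\asymp h|\delta|^2$.

*The case $\mathcal E/L\to\infty$.* Along a subsequence, one of the polynomials $\pm x,\pm x^2$ has $D/L\to\infty$. With $\beta=-1$, (8) yields $\mathbb P(S\le D/2)\le\exp(-D/2+O(L))=o(1/T)$.

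*The case of bounded $\mathcal E/L$.* Here $\sqrt{h/L}\,\delta$ is bounded and $\delta\to0$. We may assume
$$\mathcal E/L\to z^2,\qquad 2\log(T/h)/L\to u^2,\qquad 2\log N/L\to v^2,$$
with $u,v\ge0$ and $z\ge u+v+\varepsilon$. Put $y:=u+\varepsilon/2$.

Let $\phi$ be the positive multiple of $(\Sigma_1+\tau\Sigma_2)^{-1}\delta$ with $\phi^{\mathsf T}(\Sigma_1+\tau\Sigma_2)\phi=y^2$. Let $g^{(T)}$ be the polynomial $\phi_1x+\phi_2x^2$, centred by its expectation on $I_1$. Then
$$\sqrt{h/L}\,(\mathbb E_1g^{(T)}-\mathbb E_2g^{(T)})\to yz,\qquad \mathbb E_1(g^{(T)})^2+\tau\,\mathbb E_2(g^{(T)})^2\to y^2 .$$
The coefficients of $g^{(T)}$ are bounded, so we may assume that they converge. Choose a rational $g$ close to the limit. Choose $0<\eta<yz/2$ with $u^2/2+\eta yz\le y^2/2$, and put $\gamma:=(z-y)/y$.

Apply (8) with $\beta=-\gamma$, together with (9). Up to an error that is arbitrarily small for $g$ close enough and $m$ large enough,
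$$\limsup\frac{\log\mathbb P(S\le\eta D)}{L}\le\gamma\frac{y^2}{2}-\gamma yz+\gamma(\gamma+1)\frac{y^2}{2}=-\frac{(z-y)^2}{2}.$$
The right-hand side is strictly smaller than $-v^2/2$, so the probability is $o(1/N)$. Also $D\ge\eta L$ eventually. ∎

### ad Section 5

If a variable $Z$ with expectation $\mu$ and variance $\sigma^2$ has kurtosis at most $\kappa$, then $\|Z\|_4\le|\mu|+\kappa^{1/4}\sigma$. Hence
$$\mathbb EZ^4\le4\kappa(\mathbb EZ^2)^2.\tag{10}$$

**Proof of Lemma 5.1.** We may assume $\lambda\le1/2$. All factors in the four products are then at least $1/2$.

(a) At the true parameter, $E_\pm$ and $E_1$ have expectation one. Further,
$$\mathbb E\max\{1-\lambda_*Y_i^2,\tfrac12\}=1-\lambda_*+\mathbb E(\lambda_*Y_i^2-\tfrac12)_+\le1-\lambda_*+\kappa(2\lambda_*)^{q/2}\le1-\lambda_*+x/k .$$
Thus $\mathbb EE_2\le1$, and Markov's inequality proves the claim.

(b) Bars denote sample averages. Applied to the empirical law, (10) gives $\overline{Y^4}\le4\kappa_0(\overline{Y^2})^2$ for every $(\mu,\sigma)$. We use $\log(1+y)\ge y-y^2$ for $y\ge-1/2$.

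Put $c_1:=16\kappa_0+2$ and let $\lambda\le1/c_1$. Suppose $\overline{Y^2}>1+c_1\lambda$. Increase $\sigma$ until equality holds, which can only decrease $E_1$. At the new value $\overline{(Y^2-1)^2}\le\overline{Y^4}\le16\kappa_0$, so
$$\log E_1\ge k\lambda^2(c_1-16\kappa_0)=2x .$$
Every point of $\mathscr C_x(A)$ therefore satisfies $\overline{Y^2}\le1+c_1\lambda$, and hence $\overline{Y^4}\le16\kappa_0$.

With these bounds, $\log E_\pm\ge\pm k\lambda\overline Y-c_2x$ for some $c_2=c_2(\kappa_0)$. It follows that $|\overline Y|\le(c_2+1)\lambda$.

Finally, $\log\max\{1-y,1/2\}\ge-y-y^2$ for all $y\ge0$. This gives $\log E_2\ge k\lambda_*(1-\overline{Y^2})-(1+16\kappa_0)x$, and so
$$1-\overline{Y^2}\le c_1\lambda^2/\lambda_*=c_1\max\{\lambda,\,2(K\lambda^2)^{1/s}\}.$$
The claim follows from $\overline{Y^2}=\hat\sigma^2/\sigma^2+\overline Y^{\,2}$. ∎

**Lemma A.1.** *Let a sequence of sites in a regular array satisfy (2) with $N=1$. Along a subsequence, take $m$, $g$, $\eta$ and $(A,B)$ from Proposition 4.1(b), with drift $D$ and rank $r$.*

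*(a) With probability tending to one, every pair of rank at most $r$ has drift at least $\eta D/2$.*

*(b) Let $x_T\ge1$ be deterministic with $\Lambda/x_T\to\infty$. Suppose that $\log r+\log\log(4T/\ell)\le x_T$ with probability tending to one. Then Algorithm 5.2 finds the site with probability tending to one.*

**Proof.** (a) By Proposition 4.1, with probability tending to one, the score $S'$ and the drift $D'$ of every such pair satisfy
$$\eta D\le S\le S'\le D'+\eta^2L/2\le D'+\eta D/2 .$$

(b) Take the smallest $j$ with $T2^{-j}\le\ell/2$. Then $B_j\subset I_2$, $|B_j|\asymp\ell$ and $j\le\log_2(4T/\ell)$. With probability tending to one, $x=O(x_T)$. The values of $\lambda$ for $A$ and $B_j$ are then at most constant multiples of
$$\lambda_1:=\sqrt{x_T/h}\qquad\text{and}\qquad\lambda_2:=\sqrt{x_T/\ell}.$$
Both tend to zero, since $\Lambda=O(h)$.

Let $(\mu_{(u)},\sigma_{(u)})$ be the parameter on $I_u$, $u=1,2$. The held-out mean and variance have errors $O_{\mathbb P}(\lambda_u)$, and the empirical kurtosis is $O_{\mathbb P}(1)$. By Lemma 5.1(b), any common point $(\mu,\sigma)$ of the two confidence sets satisfies
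$$|\mu-\mu_{(u)}|\le O_{\mathbb P}(\lambda_u)(1+\sigma),\qquad -O_{\mathbb P}(\lambda_u)\le1-\frac{\sigma_{(u)}^2}{\sigma^2}\le O_{\mathbb P}\big(\lambda_u+(K\lambda_u^2)^{1/s}\big).\tag{11}$$
The random bounds do not depend on the point. We may assume that one of the two terms of $\Lambda$, divided by $x_T$, tends to infinity.

If it is the first, then $K\lambda_2^2\to0$ and $\lambda_1,\lambda_2=o(|a|)$. By (11) with $u=2$, $\sigma$ is bounded. Then $|a|\le o_{\mathbb P}(|a|)$.

If it is the second, then $\lambda_1,\lambda_2=o(|b|)$, and $(K\lambda_u^2)^{1/s}=o(|b|)$ on the side of smaller variance. By (11), $\sigma^2$ exceeds the smaller variance by at most $o_{\mathbb P}(|b|)$, and it falls short of the larger variance by at most $o_{\mathbb P}(|b|)$. Then $|b|\le o_{\mathbb P}(|b|)$.

In both cases a common point exists with probability tending to zero. ∎

**Lemma A.2.** *Let $\kappa\ge2m_q$. In a regular Gaussian array, let $I_1,I_2$ be disjoint index sets with constant parameters on each, of sizes $h\le\ell$ with $h\to\infty$. Define $\Lambda$ by (1) and assume $\Lambda=O(1)$.*

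*For large $T$ there is a member of $\mathcal M(q,\kappa)$ with constant expectation and variance on $I_1\cup I_2$ whose total variation distance from the given law is at most $\sqrt{1-e^{-c\Lambda}}$. The constant $c$ depends only on $q$ and on the parameter bounds.*

**Proof.** Two laws with Hellinger affinity $\rho$ have total variation distance at most $\sqrt{1-\rho^2}$. Affinities multiply over coordinates. Calling $-\log\rho$ the cost, we need a modification of cost $O(\Lambda)$. Changing the expectation and variance of one Gaussian coordinate by $a'$ and $b'$ costs $O(a'^2+b'^2)$. Afterwards mixing in any law with weight $\pi\le1/2$ adds at most $-\frac12\log(1-\pi)\le\pi$.

*The case $\ell/K\le ha^2$.* Put $\pi:=2/K$, which tends to zero. Into each law on $I_1\cup I_2$ mix two atoms of mass $\pi/2$, placed so that the result has expectation zero and variance $\sigma^2$. This is possible for all large $\sigma$. As $\sigma\to\infty$, the standardized $q$-th moment tends to $\pi^{1-q/2}=2^{1-q/2}\kappa<\kappa$. A large $\sigma$ therefore works, at cost $O(\ell/K)$.

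*The case $\ell/K>ha^2$.* Shift the laws on $I_1$ to the expectation of $I_2$, at cost $O(ha^2)$. If $hb^2\le\ell_-|b|^s/K$, also rescale them to the variance of $I_2$, at cost $O(hb^2)$.

Otherwise let $\sigma^2$ be the larger variance and $(1-t)\sigma^2$ the smaller one, so that $t\asymp|b|$. Put $\pi:=c't^s/K$ for a constant $c'$. Then $\ell_-\pi=O(\Lambda)$ and $\pi\to0$. On the side of smaller variance, mix in two atoms of mass $\pi/2$ at distance $z\sigma$ from the common expectation, where
$$\pi z^2=1-(1-\pi)(1-t)\le t+\pi .$$
The variance becomes $\sigma^2$. The standardized $q$-th moment is at most
$$m_q+(t+\pi)^{q/2}\pi^{1-q/2}\le\kappa/2+2^{q/2}\big(c'^{\,1-q/2}\kappa+\pi\big).$$
This is at most $\kappa$ if $c'=c'(q)$ and $T$ are large. ∎

**Proof of Theorem 5.3.** (a) Fix $(m,g)$ and condition on the $X_i$ with $i\notin m\mathbb Z$. This fixes the ranks and leaves the law of the held-out observations unchanged. By Lemma 5.1(a), a homogeneous span with indices $(r,j)$ is reported with probability at most
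$$8e^{-x}=\frac{\alpha_m}{r(r+1)j(j+1)}.$$
Sum over $r$, $j$, $g$ and $m$.

(b) *Sufficiency.* Take any sequence of positions. Let $I_1$ be the segment and $I_2$ its longer flank, so that $\ell\ge T/3$ eventually. Then $\mathcal E\sim d(a^2+b^2/2)$. Since $\varrho>1$ and $\log(T/d)\ge\theta L$, condition (2) holds with $N=1$.

Moreover $\Lambda\to\infty$. Indeed, if $da^2\to\infty$, its first term diverges. If $da^2$ is bounded, then $db^2\to\infty$, and its second term diverges by (6).

We now bound the rank in Lemma A.1. Let $\gamma$ be the absolute difference of $\mathbb Eg(X_i)$ between segment and background. The chosen pair has $D\ge\gamma\sqrt{Ld}/4$, whereas any pair $(A',B')$ has
$$D'\le\gamma\sqrt{L/|A'|}\,\min\{|A'|,d\}.$$
So $D'\ge\eta D/2$ forces $|A'|\asymp d$, and it forces the span to contain one of the at most two change points. Only boundedly many pairs qualify. Lemma A.1(b) thus applies with constant $x_T$.

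*Necessity of the last two conditions.* Apply Lemma A.2 with $I_1$ the segment and $I_2$ its complement. Then $\Lambda\le2T/K$ and $\Lambda\le da^2+n_-|b|^s/K$. If one of these is bounded along a subsequence, the alternative stays within total variation distance $1-c''$ of the null hypothesis for some $c''>0$. For $\alpha<c''$ the power cannot tend to one.

*Necessity of $\varrho>1$.* This is the usual mixture argument. Let $\varrho<1$, and fix $\eta\in(0,1)$ with $(1+\eta)\varrho<1$. Let $Z_1,\dots,Z_n$ be the likelihood ratios, with respect to i.i.d. standard normal data, of $n=\lfloor T/d\rfloor$ disjoint positions. Under that null law they are i.i.d. with mean one, and
$$\frac{\log\mathbb EZ_1^{1+\eta}}{d}=\frac{\eta(1+\eta)a^2}{2(1-\eta b)}-\frac\eta2\log(1+b)-\frac12\log(1-\eta b)=(1+o(1))\frac{\eta(1+\eta)}{2}\Big(a^2+\frac{b^2}{2}\Big).$$
For independent centred $U_j$ and $1\le r\le2$, von Bahr and Esseen (1965) show that $\mathbb E|\sum U_j|^r\le2\sum\mathbb E|U_j|^r$. Hence
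$$\mathbb E\Big|\frac1n\sum_jZ_j-1\Big|^{1+\eta}\le4n^{-\eta}\,\mathbb EZ_1^{1+\eta}\to0 .$$
The power of a level-$\alpha$ test, averaged over these positions, is therefore at most $\alpha+o(1)$. ∎

### ad Section 6

**Proof of Theorem 6.1.** (a) The span of a pair with positive drift contains a change point. By Lemma A.1(a) and (3), $r\le|C|n_m$ with probability tending to one. Apply Lemma A.1(b) with $x_T$ a constant multiple of $\log(|C|L)$.

(b) Under the law from Lemma A.2, the interval $I_1\cup I_2$ is homogeneous. An honest method reports an interval inside it with probability at most $\alpha$. Add the total variation distance. ∎

**Proof of Theorem 6.3.** *Honesty.* Fix $(m,g)$ whose allowances are all at least $4\log(1/\alpha_m)$. We distinguish two cases, which depend only on the underlying law.

Suppose first that some count in the checks has expectation greater than twice its allowance. A sum of independent indicators with expectation $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$. That single check is therefore passed with probability at most $\alpha_m$. If it fails, $(m,g)$ reports nothing.

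Otherwise all expected counts are at most twice their allowances. Let $(A,B)$ have a homogeneous span. Some $i\in A$ has $\mathbb P(|X_i|>m)\le1/(16\kappa)$. By the Cauchy–Schwarz inequality and (10),
$$\mathbb EX_i^2\le m^2+\sqrt{\mathbb EX_i^4/(16\kappa)}\le m^2+\tfrac12\mathbb EX_i^2 .$$
The second moment is constant on the span, so it is at most $2m^2$ throughout. By (10) again, $\|g(X_i)\|_2\le\Gamma$ throughout.

Put $\pi_i:=\mathbb P(|\omega g(X_i)|>1/2)$. Then $|\mathbb Ew(X_i)-\omega\mathbb Eg(X_i)|\le\omega\Gamma\sqrt{\pi_i}$. We have $D=0$, $\sum t_i^2\le2|A|$ and $\sum\pi_i\le L/(2m^2\Gamma^2)$. Hence
$$\log\mathbb Ee^G\le\sum t_i\,\mathbb Ew(X_i)\le\omega\Gamma\sum|t_i|\sqrt{\pi_i}\le\Gamma\Big(2L\sum\pi_i\Big)^{1/2}\le L/m .$$
The pair is thus reported with probability at most $(|A|/T)\,\alpha_m/n_m$. By (3), these probabilities sum to at most $\alpha_m$. Summing over $(m,g)$ proves honesty.

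*Power.* For each $T$ pick the site that is most likely to be missed. It suffices to show that it is missed with probability $o(1/N)$.

Take $g$ and $\eta$ from Proposition 4.1(b). Take $m$ so large that the proposition applies, $g\in\{g_1,\dots,g_m\}$, $1/m<\eta^2$, and $\mathbb P(|X_i|>m)\le1/(64\kappa)$ for all $i$ and $T$. The allowances tend to infinity, and the reporting threshold is eventually below $\eta^2L\le\eta D$. It remains to show that the checks are passed with probability $1-o(1/T)$.

By Hoeffding's inequality, the first check fails for a given pair with probability at most $\exp(-cL^2)$, for some $c>0$. In the second check, uniform integrability gives the expected count $\nu\le m|A|\,o(\omega^2)=o(L)$, while the allowance $z$ is a fixed multiple of $L$. By Chernoff's bound it fails with probability at most $(e\nu/z)^z$. Both bounds decay faster than any power of $T$, and there are $O(T)$ pairs. ∎

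### ad Section 7

**Proof of Theorem 7.1.** (a) *Level.* Let $p$ be the true period. The pairs $\{i,i'\}$ are disjoint, and $X_i$ and $X_{i'}$ have the same law. The exchanges thus form a finite group that preserves the law of the data. Hence $\mathbb P(\hat\pi_p\le u)\le u$ for all $u\in[0,1]$, and a union bound gives the level.

*Power.* Let $I$ be the segment. For large $T$ it lies in some region $R$. Let $\bar g$ be the value of $\mathbb Eg(X_i)$ outside $I$, and put
$$F_i:=\log(1+w(X_i))-\omega\bar g,\qquad W(A):=\sum_{i\in A}F_i .$$
Centring shifts $M$ and $M^*$ equally, so we may take $M=\max_AW(A)$. By (7),
$$\log\mathbb Ee^{F_i}\le o(\omega^2)\qquad\text{uniformly for }i\notin I.\tag{12}$$

For $A\subset I$, the sum $W(A)$ obeys (8) and (9) with $\tau=0$. Replacing $\tau$ by zero can only increase $\mathcal E$. The proof of Proposition 4.1(b) therefore provides $m$, $g$, $\Delta$, a length $H\in[d/2,d]$ and an $\eta>0$ such that the first of the following events has probability tending to one.

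1. $M\ge y:=\log(T/H)+\eta L$.
2. Every interval $A$ of length $H$ that is disjoint from $I$ has $W(A)\le y-\eta L/2$.
3. Every interval $A$ of length $H$ has $\sum_{i\in A}\log^2(1+w(X_i))\le c_3L$, for a suitable constant $c_3$.

The other two events also have probability tending to one. For the second, put $F_i':=F_i-\log\mathbb Ee^{F_i}$. By (12), $W(A)\le\sum_AF_i'+o(L)$. Every interval of length $H$ has the form $(t-u,t+v]$ with $t\in H\mathbb Z\cap[0,T]$ and $u,v\ge0$. The maximal partial sums of the $F_i'$ to the left and to the right of $t$ are independent. By the maximal inequality for nonnegative martingales, each is stochastically at most standard exponential. Their sum thus exceeds $z$ with probability at most $(1+z)e^{-z}$. Take $z=\log(T/H)+\eta L/4$ and sum over $t$.

For the third event, the summands lie in $[0,1]$ and have total expectation $O(L)$. For large $c_3$, Chernoff's bound gives failure probability at most $T^{-2}$ per interval.

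*Each window is unlikely to reach $M$.* Work on these three events. Fix $p$ and a grid window $A\subset R$, and let $A'$ be its shift, which is disjoint from $I$. With independent random signs $\epsilon_i$, the exchanged sum is
$$W^*(A)=\tfrac12\big(W(A)+W(A')\big)+\tfrac12\sum_{i\in A}\epsilon_i(F_i-F_{i'}).$$
Since $W(A)\le M$ and $W(A')\le M-\eta L/2$, its conditional expectation is at most $M-\eta L/4$. The squared coefficients of the signs sum to at most $c_3L$. Hoeffding's inequality gives
$$\mathbb P^*(W^*(A)\ge M)\le T^{-c},\qquad c:=\min\{\eta^2/(32c_3),\ \eta/2\},\tag{13}$$
simultaneously for all $p$ and $A$.

*Summation over the windows.* Only boundedly many grid windows meet $I$. For each of the others put
$$Z_{p,A}:=\min\big\{T^{-c},\ \mathbb P^*(W^*(A)\ge y)\big\}.$$
On the three events, (13) and $M\ge y$ give
$$\hat\pi_p\le O(T^{-c})+\sum_AZ_{p,A}.$$

We bound the last sum unconditionally. Given the signs, $W^*(A)$ is a sum of $H$ independent variables $F_i$ with $i\notin I$. So (12) yields $\mathbb EZ_{p,A}\le e^{-y+o(L)}$. There are at most $mT/H$ windows, and hence eventually
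$$\sum_A\mathbb EZ_{p,A}\le mT^{-\eta+o(1)}\le T^{-c}.$$

Split the windows into at most $m$ classes of pairwise disjoint intervals. Within a class the $Z_{p,A}$ are independent, because each depends only on the observations in $A\cup A'$. Since $T^cZ_{p,A}\in[0,1]$ and $e^z\le1+2z$ on $[0,1]$, the sum over one class satisfies
$$\mathbb E\exp\Big(T^c\sum Z_{p,A}\Big)\le e^2,\qquad\text{and thus}\qquad\mathbb P\Big(\sum Z_{p,A}>2LT^{-c}\Big)\le e^2T^{-2}.$$
A union bound over the classes and over $p\le\bar p$ shows that $\max_p\hat\pi_p=O(LT^{-c})$ with probability tending to one. As $n_m'=O(L)$, the test rejects.

This covers (5) when $\varrho>1$. For $\varrho<1$, the mixture argument in the proof of Theorem 5.3 applies, since i.i.d. standard normal data belong to $\mathcal N(\bar p)$.

(b) Put $p:=\lceil(T+d)/2\rceil\le\bar p$, and place the segment at $(p-d,p]\subset(T-p,p]$. No index of the segment is congruent modulo $p$ to another index in $(0,T]$. The laws in (5) are therefore $p$-periodic on $(0,T]$.

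For any $\pi\in(0,1)$, mix two atoms of mass $\pi/2$ into each of the two Gaussian laws, so that both have expectation zero and the same large variance. The resulting sequence lies in $\mathcal N(\bar p)$, within total variation distance $T\pi$ of the alternative. The power is thus at most $\alpha+T\pi$. Let $\pi\to0$. ∎
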